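# On the Problem-Dependent Regret of Learning How Long to Wait

Claude

*Autonomous unpublished manuscript*

**Abstract.** A student decides every morning how long to wait for a bus before walking. The arrival times are i.i.d. with an unknown distribution, and under partial information they are seen only when the bus is caught. The worst-case regret over a known number $n$ of days is roughly $\sqrt n$. We study how the regret depends on the distribution. For each observation model we give one algorithm whose regret on every distribution is bounded by an explicit integral. Up to universal constants, this integral is the minimax regret over the distributions that are no harder, in a sense defined below.

We then consider the partial information regret on a single distribution, among algorithms with a polynomial worst-case guarantee. Assuming that optimal play sometimes involves walking, we determine the smallest such regret up to a factor $n^{o(1)}$, using an algorithm tailored to the distribution. Suppose in addition that the optimum is unique, lies at zero or at an atom, and is followed by a hazard rate below the break-even rate. Then the smallest regret is asymptotic to an explicit multiple of $\log^2 n$, and one algorithm attains it for all such distributions.

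## 1 Introduction

On each of $n$ days a student chooses a waiting time $Y_t\in[0,\infty]$, and a bus arrives at time $X_t\in[0,\infty]$. The journey takes $X_t+\beta$ if $X_t\le Y_t$ and $Y_t+\omega$ otherwise, where $\beta<\omega$. The arrival times are independent with a common unknown distribution $F$. We subtract $\beta$ and measure time in units of $\omega-\beta$. With $S(y)=\mathbb P\{X>y\}$, the expected loss, the gap and the regret are

$$\ell(y)=\int_0^yS(u)\,du+S(y),\qquad \Delta(y)=\ell(y)-\min\ell,\qquad R_n(F)=\mathbb E\sum_{t=1}^n\Delta(Y_t).$$

In the *full information setting* $X_t$ is revealed every day. In the *partial information setting* it is revealed only if $X_t\le Y_t$.

Lattimore, György and Szepesvári [12] showed that the worst-case regret is $\sqrt n$ up to logarithms in both settings. For Follow-the-Leader (FTL) they proved an $O(\log^2n)$ bound on exponential arrivals with mean below one. Their experiments suggested regret $\log n$ for exponential arrivals and $\sqrt n$ for a power law. They asked for problem-dependent bounds for other distributions in both settings.

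The answer depends on how often the bus arrives between two nearly optimal waiting times. Let $a_\delta$ and $b_\delta$ be the smallest and largest $y$ with $\Delta(y)\le\delta$, and define

$$w(\delta)=w_F(\delta)=\max\big\{\delta,\ \mathbb P\{a_\delta<X\le b_\delta\}\big\},$$

$$\Phi_n(F)=\int_0^1\min\Big\{n,\frac{w(\delta)}{\delta^2}\Big\}\,d\delta,\qquad \Psi_n(F)=\int_0^1\frac{w(\delta)}{\delta^2}\log\Big(1+\frac{n\delta^2}{w(\delta)}\Big)\,d\delta .$$

We call $G$ *no harder than* $F$ if $w_G\le24w_F$. Table 1 gives examples.

| Arrivals | $w(\delta)$ | $\Phi_n$ | $\Psi_n$ | Smallest regret on $F$ itself |
|---|---|---|---|---|
| Finite support, unique optimum $y^*$, $S(y^*)>0$ | $\delta$ | $\log n$ | $\log^2n$ | $\sim\frac18\log^2n$ |
| Exponential with rate $h<1$ | $\delta$ | $\log n$ | $\log^2n$ | $\sim\frac{1-h}{8\psi(h)}\log^2n$ |
| Power law from the experiments of [12] | $\sqrt\delta$ | $n^{1/3}$ | $n^{1/3}$ | $n^{1/4+o(1)}$ |

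*Table 1: The middle columns give orders of magnitude. The last column is for partial information algorithms with worst-case regret $n^{1/2+o(1)}$. The function $\psi$ is defined in (7).*

Worst-case bounds for similar one-sided feedback are known for auctions [6, 8]. The closest problem-dependent result we know is by Achddou, Cappé and Garivier [1], who obtain regret $n^{1/3+\varepsilon}$ in first-price auctions with a locally quadratic utility. Ankirchner and Thiel [3] prove logarithmic regret for a different stopping problem. The exponent $1/3$ is familiar from cube root asymptotics [9].

Several of our tools are borrowed. The function $w$ plays the role of a margin condition, and the analysis of FTL uses localisation as in [15]. The confidence level $\log(n/t)$ comes from [4]. The changes of measure and the plan of estimating and then verifying follow [10, 7]. Lower bounds under a worst-case constraint appear in [11, 17], and mixtures of product martingales in [2].

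**Summary of Results.** FTL has regret $O(\Phi_n(F))$ for every $F$ (Section 3), and a partial information algorithm that knows only $n$ has regret $O(\Psi_n(F))$ (Section 4). Both bounds are minimax optimal, up to universal constants, over the distributions no harder than $F$. This confirms the logarithmic regret of FTL for exponential arrivals. It also shows that its regret on the power law is $O(n^{1/3})$ rather than $\sqrt n$.

Section 5 concerns one fixed distribution for which every optimal waiting time leaves a positive chance of walking. With full information, bounded regret on it is compatible with a nearly optimal worst case. With partial information it is not, and the cost can be polynomial in $n$. We determine this cost up to a factor $n^{o(1)}$. For corner distributions, defined there, we find the exact leading constant.

**Notation.** Hats denote empirical quantities, and $\log_+=\max\{\log,0\}$. The positive constants $c,C$ may change between lines, and are universal before Section 5. Sums over $\delta$ run over integer powers of two.

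## 2 Structure of the Waiting Problem

The loss is right-continuous and lower semicontinuous on $[0,\infty]$, so $a_\delta$ and $b_\delta$ exist. For finite $u\le y$,

$$\ell(y)-\ell(u)=\int_u^yS-\mathbb P\{u<X\le y\}.\tag{1}$$

Since $\delta\le w(\delta)\le1$ on $(0,1]$, we have $\Phi_n\ge1+\log n$ and $\frac12\log^2n\le\Psi_n\le\pi\sqrt n$. Also $\Phi_n\le C\Psi_n$. Because $w$ is nondecreasing, the sum over $\delta\le1/2$ of $\delta$ times either integrand is at most four times the corresponding integral.

The first lemma extends the tail bound of [12, Lemma 1] to nearly optimal waiting times.

**Lemma 1.** *Let $a\le b\le y$ with $a$ finite, and suppose that $\ell(y)\le\ell(u)+\gamma$ for all $u\in[a,y]$. Put $p=\mathbb P\{a<X\le y\}$ and $B=(\min\{X,b\}-a)_+$. Then, for $u\in[a,y]$ and $k\ge2$,*

$$\int_u^yS\le\gamma+pe^{a-u},\qquad \mathbb EB^k\le k!\,p+k\gamma(b-a)^{k-1},$$

*where the last term is zero if $\gamma=0$.*

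*Proof.* Let $T(u)=\int_u^yS$. By (1), $T(a)\le\gamma+p$ and $T\le\gamma+S=\gamma-T'$ almost everywhere. Hence $(T(u)-\gamma)e^u$ is nonincreasing, which gives the first claim. The second follows from $\mathbb EB^k\le k(k-1)\int_0^{b-a}z^{k-2}T(a+z)\,dz$. □

Given $t$ independent arrival times, write

$$A(u,y)=\sum_i(\min\{X_i,y\}-u)_+,\qquad N(u,y)=\#\{i:u<X_i\le y\},$$

so that $A-N=t(\hat\ell(y)-\hat\ell(u))$. Let $M[a,b]$ be the supremum of $|A-\mathbb EA|+|N-\mathbb EN|$ over $a\le u\le y\le b$.

**Lemma 2.** *Let $M=M[a,b]$ and $V=\max\{(\min\{X,b\}-a)_+,\ \mathbb 1\{a<X\le b\}\}$.*

1. *$\mathbb EM^4\le C\big((t\,\mathbb EV^2)^2+t\,\mathbb EV^4\big)$.*
2. *If $\mathbb EV^k\le2k!\,p$ for all $k\ge2$, then $\mathbb P\{M>32(\sqrt{tpx}+x)\}\le4e^{-x}$.*

*Proof.* Fixing $u=a$ loses a factor of two in each of the two suprema. Let $f_y(x)$ be either $(\min\{x,y\}-a)_+$ or $\mathbb 1\{a<x\le y\}$. In both cases $f_y/f_b$ is nonincreasing in $x$ on $\{f_b>0\}$ and takes values in $[0,1]$.

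Sort the samples and attach independent random signs $\sigma_i$. By Abel summation, $\sup_y|\sum_i\sigma_if_y(X_i)|$ is at most the largest absolute partial sum of $\sigma_if_b(X_i)$. Symmetrisation, Lévy's inequality and the contraction principle [14] therefore give

$$\mathbb E\varphi(M)\le2\,\mathbb E\varphi\Big(8\Big|\sum_i\sigma_iV_i\Big|\Big)$$

for every convex nondecreasing $\varphi\ge0$. Part 1 is the case $\varphi(z)=z^4$. For Part 2, $\mathbb E\cosh(\theta V)\le e^{3p\theta^2}$ when $0\le\theta\le1/2$, so $\mathbb Ee^{\theta M/8}\le4e^{3tp\theta^2}$. Apply Markov's inequality with $\theta=\min\{1/2,\sqrt{x/(3tp)}\}$. □

For the lower bounds, let $\mathrm{KL}_y(F,G)$ be the relative entropy between the laws of one day's observation when the waiting time is $y$. Put $\mathcal K=\mathbb E_F\sum_t\mathrm{KL}_{Y_t}(F,G)$. The chain rule and the Bretagnolle–Huber inequality [13, Thm. 14.2] show that any event $E$ determined by the history satisfies

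$$\mathbb P_F(E)+\mathbb P_G(E^c)\ge\tfrac12e^{-\mathcal K}.\tag{2}$$

**Lemma 3.** *If $\Delta_F+\Delta_G\ge\gamma$ everywhere and $R_n(F),R_n(G)\le W$, then $\mathcal K\ge\log_+\frac{n\gamma}{8W}$.*

*Proof.* Take $E=\{\sum_t\Delta_F(Y_t)\ge n\gamma/2\}$. By Markov's inequality, each probability in (2) is at most $2W/(n\gamma)$. □

## 3 Full Information Setting

FTL waits for time zero on the first day. Afterwards it uses the smallest minimiser of the empirical loss.

**Theorem 1 (FTL Regret).** *For every $F$ and $n$, FTL satisfies $R_n(F)\le C\Phi_n(F)$.*

*Proof.* Let $\hat y$ be the choice after $t$ samples, which is zero or one of the samples. Fix an optimal $y^*$.

We first remove any heavy tail. Let $z$ be the first of $y^*,y^*+4,y^*+8,\dots$ with $S(z+4)\ge S(z)/2$, and put $\bar y=z+4$. If there is no such point, or $y^*=\infty$, put $\bar y=\infty$. Let $\tilde y=\min\{\hat y,\bar y\}$ and $\xi=\hat\ell(\tilde y)-\hat\ell(\hat y)$.

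Suppose $\bar y<\infty$, and let $m=t\hat S(z)$. On the event $\hat y>\bar y$, the empirical version of (1) gives $\int_z^{\hat y}\hat S\le\hat S(z)$. Hence on this event

$$\hat S(\bar y)\le\hat S(z)/4,\qquad \hat y-z\le m,\qquad \xi\le m/t.$$

Each of the $m$ samples beyond $z$ exceeds $\bar y$ with probability at least $1/2$, so given $m$ the event has probability at most $e^{-m/8}$. As $m$ is binomial,

$$\mathbb E\xi\le\frac Ct,\qquad \mathbb E[\Delta(\hat y)-\Delta(\tilde y)]\le S(z)\,\mathbb E[me^{-m/8}]\le CS(z)e^{-ctS(z)}\le\frac Ct .$$

Both expectations vanish if $\bar y=\infty$.

Note that $\Delta\le8$ on $[0,\bar y]$. If $\Delta(\tilde y)>2\xi$ and $\Delta(\tilde y)\in(\delta/2,\delta]$, then $M[a_\delta,b]\ge t\delta/4$, where $b=\min\{b_\delta,\bar y\}$.

On this interval $\mathbb EV^2$ and $\mathbb EV^4$ are at most $Cw(\delta)$. For the time spent in $[a_\delta,y^*]$, this is Lemma 1 with $\gamma=0$. The time $B$ spent in $[y^*,b]$ has mean at most $2w(\delta)$ by (1). By the choice of $\bar y$ it also satisfies $\mathbb P\{B>4i\}\le2^{1-i}\mathbb P\{B>4\}$ for $i\ge1$, so its second and fourth moments are at most $C\,\mathbb EB$.

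If $t\delta^2\ge w(\delta)$, then $tw(\delta)\ge1$. Part 1 of Lemma 2 therefore gives

$$\mathbb E\Delta(\hat y)\le\frac Ct+C\sum_{\delta\le8}\delta\min\Big\{1,\Big(\frac{w(\delta)}{t\delta^2}\Big)^2\Big\}.$$

Summing over $t$ yields $R_n\le C(1+\log n)+C\sum_{\delta\le8}\delta\min\{n,w(\delta)/\delta^2\}\le C\Phi_n$. □

### 3.1 Lower Bound

**Theorem 2.** *For every $F$, every $n\ge512$ and every full information algorithm, some $G$ no harder than $F$ has $R_n(G)\ge c\,\Phi_n(F)$.*

We begin with two constructions that are used again in Section 4.1.

*Scales.* For $\delta_j=2^{-j}\in[8/n,1/64]$ define

$$v_j=\min\{8w(\delta_j),\ 1/8,\ n\delta_j^2\},\qquad r_j=v_j/\delta_j\in[8,n\delta_j].$$

Splitting the integrals at powers of two gives

$$\Phi_n\le C\sum_jr_j,\qquad \Psi_n\le C\sum_jr_j\log(1+n\delta_j/r_j).\tag{3}$$

The omitted ranges of $\delta$ are absorbed by the term with $\delta_j=1/64$.

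Call $j$ a peak if $r_i\le2^{|i-j|/2}r_j$ for all $i$. For any $i$, an index $j$ maximising $2^{-|i-j|/2}r_j$ is a peak and satisfies $r_i\le2^{-|i-j|/2}r_j$. So the peaks carry a constant fraction of each sum in (3).

For the sum in question, keep the peaks in the best residue class modulo four and renumber them $1,\dots,K$. The corresponding bound in (3) still holds. From one index to the next, $\delta_k$ now falls by a factor of at least 16, while $v_k$ and $\delta_k^2/v_k$ fall by a factor of at least 4.

*Distributions.* Take sites $0=z_0<z_1<\cdots$. Each site $i\ge1$ has a level $k$ and a sign $e_i\in\{-1,0,1\}$, with

$$z_i-z_{i-1}=v_k,\qquad \mathbb P\{X=z_i\mid X>z_{i-1}\}=v_k+4e_i\delta_k\in[v_k/2,\,3v_k/2].$$

The remaining mass is at infinity, and will always be at least $1/2$. The loss increases between sites, and by (1),

$$\ell(z_i)-\ell(z_{i-1})=-4e_i\delta_kS(z_{i-1}).\tag{4}$$

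*Proof (of Theorem 2).* Identify $2^K$ sites with the leaves of a complete binary tree. Attach site $i\ge1$ to the node that separates leaves $i-1$ and $i$. Its level is the depth of that node, the root having depth one. The sites attached to the nodes of a subtree rooted at depth $k$ have total mass at most $\frac32\sum_{l\ge k}2^{l-k}v_l\le3v_k$.

For a leaf $\sigma$, define $G_\sigma$ by using sign $+1$ at nodes where the path to $\sigma$ turns right, $-1$ where it turns left, and $0$ elsewhere. By (4), the leaf $\sigma$ is optimal. A waiting time on the other side of the site attached to its level $k$ ancestor has gap at least $2\delta_k$.

Given $\delta$, let $k$ be the first level with $\delta_k\le\delta$. Under $G_\sigma$, the interval $(a_\delta,b_\delta]$ contains only sites attached to one subtree rooted at depth $k$, and no sites if there is no such level. Its mass is thus at most $3v_k\le24w_F(\delta)$, so $G_\sigma$ is no harder than $F$.

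Pair the leaves whose paths differ only in the $k$th turn. The two gap functions sum to at least $2\delta_k$. The signs differ at no more than two sites of each level $l\ge k$, so the relative entropy per sample is at most $C\sum_{l\ge k}\delta_l^2/v_l\le C\delta_k^2/v_k$.

Apply (2) to the first $t-1$ samples. For uniformly random $\sigma$, the expected gap on day $t$ is at least $c\delta_k$ whenever $t-1\le v_k/\delta_k^2$. The largest such $\delta_k$ is at least half of their sum, and $v_k/\delta_k^2\le n$. The average regret is therefore at least $c\sum_kr_k\ge c\,\Phi_n(F)$. □

## 4 Partial Information

Like Optimistic Waiting [12], Algorithm 1 waits for the longest time that it has not ruled out. Its confidence widths depend on the number of arrivals between the two times being compared. The confidence level falls to a constant near the horizon, so the analysis must allow for the optimum being ruled out.

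**Algorithm 1**

1. Set $U_0=\Lambda=1+\log n$.
2. For $k=0,1,\dots$, until the $n$ days are over:
   - Use waiting time $U_k$ for $t_k=2^k$ days, and set $x_k=6\log(en/t_k)$.
   - Using only these days, say that $u$ *beats* $y$, for $u<y\le U_k$, if
   $$A(u,y)-N(u,y)>2200\big(\sqrt{N(u,y)\,x_k}+x_k\big).$$
   - Let $U_{k+1}$ be the largest unbeaten point of $[0,U_k]$.

The unbeaten points form a closed set containing zero, so $U_{k+1}$ exists.

**Theorem 3.** *For every $F$ and $n$, Algorithm 1 satisfies $R_n(F)\le C\Psi_n(F)$.*

*Proof.* The threshold is subadditive in $N$, so beating is transitive. Each step in a chain of beating points lowers $t_k\hat\ell$ by at least one. Thus every beaten point is beaten by an unbeaten one.

Let $y_k$ be the smallest minimiser of $\ell$ on $[0,U_k]$. For each completed epoch, let $u_k=y_k$ if $y_k$ is unbeaten. Otherwise let $u_k$ be an unbeaten point that beats it. Then $u_k\le U_{k+1}$, so $\Delta(y_{k+1})\le\Delta(u_k)$.

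If some optimum exceeds $\Lambda$, Lemma 1 gives $\Delta(\Lambda)\le S(\Lambda)\le\int_{\Lambda-1}^\Lambda S\le1/n$. So in all cases $\Delta(y_0)\le1/n$, and

$$H\doteq\max_k\Delta(u_k)\le\frac1n+\sum_k\big(\Delta(u_k)-\Delta(y_k)\big).\tag{5}$$

Also $H\le1$, because no $u_k$ exceeds the smallest optimum.

*The cost of mistakes.* Fix $\delta\ge4/n$, write $w=w(\delta)$, and let

$$Z_k=(\Delta(u_k)-\Delta(y_k))\,\mathbb 1\{\Delta(u_k)\le\delta\}.$$

Condition on the earlier epochs and abbreviate $t=t_k$ and $x=x_k$. For $i\ge0$, let $M_i$ be the value of $M$ on the closed interval

$$I_i=\{u\le y_k:\ t\,\mathbb P\{u<X\le y_k\}\le2^i\}.$$

Lemma 1 applies there with $\gamma=0$. By Lemma 2, $\mathbb EM_i^4\le C4^i$, and the event $E_i=\{M_i>32(\sqrt{2^ix}+x)\}$ has probability at most $4e^{-x}$.

Suppose $Z_k>0$. Let $i$ be the least index with $u_k\in I_i$, and put $N=N(u_k,y_k)$. Then $2^i\le\max\{1,2tw\}$ and $2^i\le\max\{1,2(N+M_i)\}$. Since $u_k$ beats $y_k$,

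$$M_i>2200(\sqrt{Nx}+x)+tZ_k .$$

Outside $E_i$ we would have $M_i\le64x+32\sqrt{2Nx}+32\sqrt{2M_ix}$. This implies $M_i\le91\sqrt{Nx}+2176x$, a contradiction. So $E_i$ occurs and $tZ_k\le M_i$. By Cauchy–Schwarz,

$$t^2\,\mathbb EZ_k^2\le\sum_{2^i\le\max\{1,2tw\}}\mathbb E[M_i^2\mathbb 1_{E_i}]\le C(1+tw)e^{-x/2}\le Cnw\,(t/n)^3 .$$

Hence $\|\sum_kZ_k\|_2\le C\sqrt{w/n}$. By (5), $H\in(\delta/2,\delta]$ implies $\sum_kZ_k\ge\delta/4$, which has probability at most $Cw/(n\delta^2)$. Summing over $\delta$ gives $n\,\mathbb EH\le C\Phi_n$.

*The cost of exploring.* Suppose that $\Delta(U_{k+1})>2H$ and $\Delta(U_{k+1})\in(\delta/2,\delta]$. Let $M=M[a_\delta,\min\{b_\delta,\Lambda\}]$, computed from all arrival times of epoch $k$, observed or not. Since $u_k$ does not beat $U_{k+1}$, and $N(u_k,U_{k+1})\le tw+M$,

$$t\delta/4\le C\big(\sqrt{twx}+x+M\big).\tag{6}$$

For a sufficiently large constant $C'$ define

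$$\tau_\delta=C'\Big(\frac w{\delta^2}\log\Big(e+\frac{n\delta^2}w\Big)+\frac\Lambda\delta\Big).$$

When $t\ge\tau_\delta$, inequality (6) forces $M\ge ct\delta$. Lemma 1 with $y=b_\delta$ and $\gamma=\delta$ gives $\mathbb EV^2\le C(w+\delta\Lambda)$ and $\mathbb EV^4\le C(w+\delta\Lambda^3)$. By Lemma 2, $\mathbb P\{M\ge ct\delta\}\le C(\tau_\delta/t)^2$.

The expected number of days on which such a $U_{k+1}$ is used is therefore at most $C\min\{n,\tau_\delta\}$. Altogether,

$$R_n\le\Lambda+1+2n\,\mathbb EH+C\sum_{\delta\le2\Lambda+2}\delta\min\{n,\tau_\delta\}\le C(\Phi_n+\Psi_n+\Lambda^2)\le C\Psi_n.\qquad\square$$

### 4.1 Lower Bound

**Theorem 4.** *For every $F$, every $n\ge512$ and every partial information algorithm, some $G$ no harder than $F$ has $R_n(G)\ge c\,\Psi_n(F)$.*

*Proof.* Use the construction of Section 3.1 with one site for each level, in the order $K,K-1,\dots,1$. In $G_0$ all signs are $-1$. In $G_k$ the sign at level $k$ is changed to $+1$.

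By (4), zero is optimal for $G_0$, and reaching the level $k$ site adds at least $2\delta_k$ to the gap. Under $G_k$ that site is optimal. Earlier times have gap at least $2\delta_k-4\sum_{l>k}\delta_l>\delta_k$, and reaching a later site of level $l$ costs at least $2\delta_l$. In every case $(a_\delta,b_\delta]$ contains only sites with $\delta_l\le\delta$, so all these distributions are no harder than $F$.

Let $W$ be the largest of their regrets. We have $\Delta_{G_0}+\Delta_{G_k}\ge\delta_k$. Moreover, $\mathrm{KL}_y(G_0,G_k)$ is zero before the level $k$ site and at most $C\delta_k^2/v_k$ from there on. Lemma 3 thus bounds from below the expected number of days on which that site is reached under $G_0$. With $W'=8W$ this gives

$$W\ge R_n(G_0)\ge c\sum_kr_k\log_+(n\delta_k/W').$$

If $n\delta\ge W'$, then $1+n\delta/r\le(n\delta/W')^2\big(1+W'^2/(n\delta r)\big)$. Hence for every $k$,

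$$r_k\log(1+n\delta_k/r_k)\le2r_k\log_+(n\delta_k/W')+\min\{n\delta_k,\ W'^2/(n\delta_k)\}.$$

The minima sum to at most $4W'$, so (3) gives $\Psi_n(F)\le CW$. □

## 5 Regret on a Single Distribution

An algorithm can have zero regret on $F$ by guessing its optimum, so a lower bound for $F$ alone requires a restriction. Fix $\alpha\in[1/2,1)$. An algorithm, specified for every horizon, is *$\alpha$-robust* if $\sup_GR_n(G)\le n^{\alpha+o(1)}$. The algorithms of [12] are $\frac12$-robust. For a given algorithm we write $W=\max\{n^\alpha,\sup_GR_n(G)\}$.

Throughout this section we assume that $s\doteq S(b_0)>0$. That is, even the longest optimal wait sometimes ends in walking. Constants may depend on $F$ and $\alpha$, the horizon is large, and

$$L=\log n,\qquad \varepsilon=n^{\alpha-1}.$$

Since $b_\delta\downarrow b_0$ as $\delta\downarrow0$, we can fix a power of two $\delta_0\le s/8$ with $S(b_{\delta_0})\ge s/2$.

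**Lemma 4.** *Every $\alpha$-robust partial information algorithm has $\liminf R_n(F)/L^2\ge(1-\alpha)^2/2$.*

*Proof.* Fix $\eta\in(0,1)$. For small $\delta$, form $G$ by moving mass $(1+\eta)\delta$ to the point $b_\delta$, taking it proportionally from $(b_\delta,\infty]$. Then $\Delta_G\ge\eta\delta$ before $b_\delta$. By right-continuity, $\Delta_F\ge\delta$ from $b_\delta$ on.

Also $\mathrm{KL}_y(F,G)\le(1+2\eta)\delta\,\mathbb 1\{y\ge b_\delta\}$ for all $\delta$ below some $\delta'>0$. By Lemma 3,

$$R_n(F)\ge\int_0^{\delta'}\mathbb E\,\#\{t:Y_t\ge b_\delta\}\,d\delta\ge\frac1{2(1+2\eta)}\log_+^2\frac{n\eta\delta'}{8W}.$$

Let $n\to\infty$ and then $\eta\to0$. □

### 5.1 The Exponent

The least regret one must pay to see a bus that arrives at time $x$ is $\Gamma(x)=\inf_{y\ge x}\Delta(y)$. Define

$$\Pi_F(\varepsilon)=1+\mathbb E\,\frac{\Gamma(X)}{(\Gamma(X)+\varepsilon)^2},$$

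where the ratio is zero if $\Gamma(X)=\infty$.

**Theorem 5.** *Suppose $S(b_0)>0$. Every $\alpha$-robust partial information algorithm has $R_n(F)\ge n^{-o(1)}\Pi_F(\varepsilon)$. Some such algorithm, which depends on $F$, has $R_n(F)\le CL^5\,\Pi_F(\varepsilon)$.*

*Proof. Lower bound.* For $\delta\le\delta_0$ let $m_\delta$ be the mass of $(b_{\delta/2},b_\delta]$, which is the set where $\delta/2<\Gamma\le\delta$. Suppose $m_\delta>0$ and put $\gamma=\max\{\delta,16W/n\}$. Form $G$ by moving mass $2\gamma$ from $(b_\delta,\infty]$ into this set, proportionally on both sides.

Waiting times up to $b_{\delta/2}$ carry no information and have $\Delta_G\ge\gamma$. The others have $\mathrm{KL}_y(F,G)\le C\gamma^2/m_\delta$. Let $Q_\delta$ count the days on which the latter are used, so that $\mathbb P_G\{Q_\delta<n/2\}\le1/8$.

If $\mathbb P_F\{Q_\delta\ge n/2\}\le1/8$, then (2) gives $\mathbb E_FQ_\delta\ge cm_\delta/\gamma^2$. Otherwise $\mathbb E_FQ_\delta\ge n/16$, and the same bound holds because $\gamma^2\ge1/n$. Therefore

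$$R_n(F)\ge\tfrac14\sum_{\delta\le\delta_0}\delta\,\mathbb E_FQ_\delta\ge c\,\Pi_F(16W/n)-C.$$

Lemma 4 absorbs the additive constant, and $\Pi_F(\kappa\varepsilon)\ge\Pi_F(\varepsilon)/\kappa^2$ for $\kappa\ge1$.

*Upper bound.* Let $\delta_j=2^{-j}\delta_0$, and let $J$ be the first index with $\delta_J\le1/n$. Put $y_j=b_{\delta_j}$ for $j\ge1$. As $\Delta(\infty)>\delta_0$, we can choose a finite $y_0\ge b_{\delta_0}$ with $\int_0^{y_0}S\ge\min\ell+\delta_0$. Let $m_j$ be the mass of $(y_{j+1},y_j]$. By (1), this interval has length at most $C(m_j+\delta_j)$.

In phase $j<J$ the algorithm uses $y_j$ for

$$\big\lceil L^4(m_j+\delta_j+\varepsilon)/(\delta_j+\varepsilon)^2\big\rceil$$

days. In phase $J$ it uses $y_J$ until the end.

The relative deviation inequality of Vapnik and Chervonenkis [5, Thm. 5.1] supplies a universal $C_1$ with the following property. For $i\le n$ samples from any law $P$, with probability at least $1-n^{-3}$, all intervals $I$ satisfy

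$$\Big|\sqrt{\hat P(I)}-\sqrt{P(I)}\Big|\le C_1\sqrt{L/i}.$$

After each day, the algorithm checks this with $P=F$, using the current phase's samples and all $I\subseteq[0,y_j]$. If a check fails, it switches to Algorithm 1. Under $F$ this has probability at most $n^{-2}$, so summing over phases gives the claimed regret.

Now let the true law be any $G$. Except with probability $n^{-2}$, passing a check implies

$$|G(I)-F(I)|\le C\big(\sqrt{F(I)L/i}+L/i\big).$$

For a completed phase $l$, the function $\ell_G-\ell_F$ then varies by at most $CL^{-3/2}(\delta_l+\varepsilon)$ on $[y_{l+1},y_l]$. On the other hand $\Delta_F>\delta_l/2$ beyond $y_{l+1}$. Times beyond $y_0$ are ruled out by phase zero, since their loss is at least $\int_0^{y_0}S_G$. After $i\ge1$ days of phase $j\ge1$ we thus have

$$\Delta_G(y_j)\le\Delta_F(y_j)+\varepsilon+C\sqrt{L/i}.$$

Phase zero costs $O(L^4)$, and Algorithm 1 costs $O(\sqrt n)$. Hence

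$$R_n(G)\le C\big(L^5\Pi_F(\varepsilon)+n\varepsilon+L\sqrt n\big).$$

This is $n^{\alpha+o(1)}$ because $\Pi_F(\varepsilon)\le1+1/\varepsilon$. □

With full information the same checks can be run on $[0,y_0]$ while playing an optimum of $F$. This gives regret $O(1)$ on $F$ and $O(\sqrt{n\log n})$ in the worst case. For the power law $\Pi_F(\varepsilon)\asymp\varepsilon^{-1/2}$. Among $\frac12$-robust algorithms, censoring therefore raises the smallest regret from $O(1)$ to $n^{1/4+o(1)}$.

### 5.2 The Constant

Call $F$ a *corner distribution* if the following hold.

- The optimum $y^*\in[0,\infty]$ is unique, and $s=S(y^*)>0$.
- Either $y^*=0$ or $y^*$ is an atom.
- The hazard rate $h=\lim_{u\downarrow0}\mathbb P\{y^*<X\le y^*+u\}/(su)$ exists and is less than one.

Then $\Delta(y^*+u)=(1+o(1))s(1-h)u$ as $u\downarrow0$. For any $u>0$, the gap is bounded away from zero outside $[y^*,y^*+u]$. In particular $w(\delta)=O(\delta)$ and $\Psi_n=O(L^2)$. Define

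$$\psi(h)=\max_{0\le x\le1}\big(x-h\,\mathrm{Li}_2(x)\big),\qquad \mathrm{Li}_2(x)=-\int_0^1\frac{\log(1-xv)}v\,dv .\tag{7}$$

**Theorem 6.** *For every corner distribution $F$, every $\alpha$-robust partial information algorithm satisfies*

$$\liminf_{n\to\infty}\frac{R_n(F)}{\log^2n}\ \ge\ \frac{(1-\alpha)^2}{2}\cdot\frac{1-h}{\psi(h)}.$$

*Algorithm 2, which knows only $n$ and $\alpha$, has worst-case regret $O(n^\alpha\log^2n)$. For every corner distribution, its ratio $R_n(F)/\log^2n$ converges to the right-hand side.*

*Proof (lower bound).* The case $h=0$ is Lemma 4. For $h>0$, the maximiser $x$ in (7) lies in $(0,1)$ and satisfies $h\int_0^1dv/(1-xv)=1$. The function

$$g(v)=\log(1-xv)+\frac{xv}{1-xv}$$

is increasing on $[0,1]$, with $0\le g(v)\le Cv$ and $h\int_0^1g(v)\,dv/v=\psi(h)$.

Fix $\eta\in(0,1)$. For small $d$, form $G$ from $F$ in three steps. Multiply the mass at $y^*+u$ by $1/(1-xu/d)$ for $0<u\le d$. Add an atom of mass $\eta sd$ at $y^*+d$. Scale down the mass beyond this point to compensate.

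The window $(y^*,y^*+d]$ now has mass $(1+\eta+o(1))sd$. By (1), $\Delta_G\ge\eta sd/2$ on $[0,y^*]$, and $\Delta_G(y^*+u)\ge\eta sd/2-Cu$ for $u<d$. It follows that $\Delta_F+\Delta_G\ge c_\eta d$ everywhere, for some $c_\eta>0$.

For $u\le d$, let $\mu\le Cu$ be the mass added up to $y^*+u$, and put $S_u=S(y^*+u)$. Then

$$\begin{aligned}\mathrm{KL}_{y^*+u}(F,G)&\le\int_{(0,u]}\log(1-xv/d)\,dF(y^*+v)+S_u\log\frac{S_u}{S_u-\mu}\\&\overset{(a)}\le\int_{(0,u]}g(v/d)\,dF(y^*+v)+\frac{\eta su^2}d+Cu^2\\&\overset{(b)}\le s\int_0^u\Big(h\,g(v/d)+\frac{3\eta v}d\Big)dv .\end{aligned}$$

Step (a) bounds the last term by $\mu+C\mu^2$. In (b), integration by parts shows that replacing $dF$ by $sh\,dv$ costs $o(u^2/d)$ as $d\to0$. Waiting beyond $y^*+d$ adds no further information.

Let $Q(v)=\mathbb E_F\#\{t:Y_t\ge y^*+v\}$. By Lemma 3, for all $d$ below some $d_0>0$,

$$s\int_0^dQ(v)\Big(h\,g(v/d)+\frac{3\eta v}d\Big)dv\ge\log_+\frac{c_\eta nd}{8W}.$$

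Divide by $d$ and integrate over $d\in(0,d_0)$ to obtain

$$s(\psi(h)+3\eta)\int_0^{d_0}Q\ \ge\ \frac12\log_+^2\frac{c_\eta nd_0}{8W}=\Big(\frac{(1-\alpha)^2}2+o(1)\Big)L^2.$$

If $d_0$ is small enough, then $R_n(F)\ge(1-\eta)s(1-h)\int_0^{d_0}Q$. Let $\eta\to0$. □

The matching algorithm finds a candidate and then tests it at all distances at once. Put $T=\log L$, $\rho=L^{-1/7}$ and $\lambda(u)=\log(u/\varepsilon)+\sqrt L$. Define

$$m(u)=\Big\lfloor\frac{\lambda(u)}{Tu}\Big\rfloor\quad\text{for }\varepsilon/L\le u\le2\rho,$$

and $m(u)=m(\varepsilon/L)$ for smaller $u$. This function is nonincreasing and left-continuous.

**Algorithm 2** (for small $n$, run Algorithm 1 instead)

1. Use waiting time $T$ for $\lceil L^{3/2}\rceil$ days. Compute $\hat\ell$ on $[0,T]$, and set $\hat\ell(y)=\int_0^T\hat S$ for $y>T$.
2. Among zero and the observed arrivals, look for $z\le T-1$ with $\hat\ell(y)>\hat\ell(z)+L^{-1/6}$ for all $y\notin[z,z+\rho]$. If there is none, run Algorithm 1.
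3. Play up to $T^2$ identical batches. A batch consists of $m(0)$ waiting times in $[z,z+2\rho]$, exactly $m(u)$ of which are at least $z+u$.
4. For each multiple $d$ of $\varepsilon$ in $(0,2\rho]$, and each day $t$ in these batches, put $D_t=X_t-z$, $e_t=\min\{d,Y_t-z\}$ and
$$Z_t(d)=\int_0^{e_t}\frac{m(d)}{m(u)}\mathbb 1\{D_t>u\}\,du-\frac{m(d)}{m(D_t)}\mathbb 1\{0<D_t\le e_t\}.$$
5. After each batch compute $E(d)=\int_0^1\prod_t(1+xZ_t(d))\,dx$ over all batches so far. If $E(d)\ge d/\varepsilon$ for every $d$, commit to $z$ for the remaining days. If this never happens, run Algorithm 1.

*Proof (upper bound).* The Dvoretzky–Kiefer–Wolfowitz inequality [16] gives $|\hat S-S|\le L^{-1/5}$ on $[0,T]$, except with probability $2\exp(-2L^{1.1})=o(n^{-2})$. The exceptional event contributes $o(1)$ to the regret, so we work on its complement. There, every optimum lies in $[z,z+\rho]$ whenever a candidate $z$ is found. Step 1 costs $o(L^2)$.

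*Arbitrary distributions.* The batches take at most $L^2/\varepsilon\le L^2n^\alpha$ days, each with bounded gap. Suppose that $\Delta(z)>2\varepsilon$. Rounding an optimum upwards gives a tested $d$ with

$$\gamma\doteq\ell(z)-\ell(z+d)\ge\Delta(z)/2.$$

We have $Z_t(d)\ge-1$, and by (1) the expectations of $Z_t(d)$ over a batch sum to $-m(d)\gamma$. So $E(d)$ is a nonnegative supermartingale indexed by batches. Its mean after the first batch is at most

$$\int_0^1e^{-xm(d)\gamma}dx\le\frac1{m(d)\gamma}\le\frac d\gamma .$$

By Ville's inequality, the algorithm commits with probability at most $\varepsilon/\gamma$. In all cases committing costs at most $2n\varepsilon$ in expectation. Algorithm 1 costs $O(\sqrt n)$, which proves the worst-case bound.

*Corner distributions.* The point $y^*$ passes Step 2, because outside $[y^*,y^*+\rho]$ the gap is at least $c\rho\gg L^{-1/6}$, and $\int_0^TS\to\ell(\infty)>\ell(y^*)$. A larger candidate would not have the optimum in $[z,z+\rho]$. A smaller one fails the comparison with $y^*+\rho$. Thus $z=y^*$, and one batch costs

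$$(1+o(1))\,s(1-h)\int_0^{2\rho}m(u)\,du=(1+o(1))\,s(1-h)\frac{(1-\alpha)^2L^2}{2T}.\tag{8}$$

Fix $\kappa>1/(s\psi(h))$ and let $k=\lceil\kappa T\rceil$. We claim that after $k$ batches all tests are passed, except with probability $o(1/L)$. On failure, the further batches and Algorithm 1 cost $O(TL^2)$ in expectation. The theorem therefore follows from the claim and (8) by letting $\kappa\downarrow1/(s\psi(h))$.

To prove the claim, fix $\eta>0$. We need two concentration statements, each of which fails with probability $O(Le^{-c\sqrt L})$, with constants depending on $\eta$.

First, for every $u\le2\rho$, a fraction at least $s-\eta$ of the $km(u)$ days with $Y_t\ge z+u$ have $D_t>2\rho$. This is Hoeffding's inequality summed over the possible values of $km(u)$, all of which exceed $\sqrt L$.

Second, define

$$J(u)=\sum_t\frac{\mathbb 1\{0<D_t\le\min\{u,Y_t-z\}\}}{k\,m(D_t)},\qquad \mathbb EJ(u)=\mathbb P\{z<X\le z+u\}.$$

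For $u\ge\varepsilon/L$ the summands are at most $Cu/\sqrt L$. Apply Bernstein's inequality on a sufficiently fine geometric grid of $O(L)$ points, and use the monotonicity of $J$. This gives $|J(u)-shu|\le\eta d$ for all tested $d$ and all $u\le d$.

Let $x$ range over a fixed compact interval in $(0,1)$, of positive length, on which $\kappa s(x-h\,\mathrm{Li}_2(x))>1$. Put $\chi(v)=-\log(1-xv)/v$, which is increasing and Lipschitz on $[0,1]$. Since $\lambda$ varies slowly, $m(d)/m(u)\le u/d+o(1)$ uniformly over tested $d$ and $u\le d$. For large $n$,

$$\begin{aligned}\sum_t\log(1+xZ_t(d))&\overset{(a)}\ge km(d)\Big[(1-2\rho)(s-\eta)xd-\int_{(0,d]}\chi\Big(\frac{m(d)}{m(u)}\Big)dJ(u)\Big]\\&\overset{(b)}\ge km(d)\,d\,\big[s(x-h\,\mathrm{Li}_2(x))-C\eta\big]\ \overset{(c)}\ge\ \lambda(d).\end{aligned}$$

Step (a) uses $1+p-q\ge(1+p)(1-q)$ for $p,q\ge0$, and the first concentration statement. Step (b) uses the second, with integration by parts and $\int_0^1\chi=\mathrm{Li}_2(x)$. Step (c) holds for small $\eta$, because $km(d)d\ge(1-o(1))\kappa\lambda(d)$.

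Integrating over $x$ gives $E(d)\ge ce^{\sqrt L}d/\varepsilon\ge d/\varepsilon$, which proves the claim. □

## 6 Conclusions

One function of the arrival distribution determines the minimax regret over the distributions that are no harder, in both observation models. On these classes censoring costs at most a logarithmic factor. It costs only a constant factor when $w(\delta)\asymp\delta^\kappa$ with $0\le\kappa<1$. On a single distribution, under a worst-case constraint, it can cost a polynomial factor.

Several questions remain. Our partial information algorithms need the horizon, and their constants were chosen for the proofs rather than for practice. The algorithm of Theorem 5 is tailored to $F$, and it is unclear how large a family of smooth distributions one algorithm can serve at that rate. Finally, the exact constant is open when the optimum lies at a jump of the hazard rate that carries no atom.

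## Bibliography

[1] J. Achddou, O. Cappé, and A. Garivier. Fast rate learning in stochastic first price bidding. In *ACML*, 2021.

[2] S. Agrawal, W. M. Koolen, and S. Juneja. Optimal best-arm identification methods for tail-risk measures. In *NeurIPS*, 2021.

[3] S. Ankirchner and M. P. Thiel. Learning optimal search strategies. arXiv:2603.02356, 2026.

[4] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. In *COLT*, 2009.

[5] S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 2005.

[6] N. Cesa-Bianchi, P. Gaillard, C. Gentile, and S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. In *COLT*, 2017.

[7] T. L. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM Journal on Control and Optimization*, 35, 1997.

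[8] Y. Han, Z. Zhou, and T. Weissman. Optimal no-regret learning in repeated first-price auctions. arXiv:2003.09795, 2020.

[9] J. Kim and D. Pollard. Cube root asymptotics. *Annals of Statistics*, 18, 1990.

[10] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6, 1985.

[11] T. Lattimore. The Pareto regret frontier for bandits. In *NIPS*, 2015.

[12] T. Lattimore, A. György, and Cs. Szepesvári. On learning the optimal waiting time. In *ALT*, 2014.

[13] T. Lattimore and Cs. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[14] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[15] P. Massart and É. Nédélec. Risk bounds for statistical learning. *Annals of Statistics*, 34, 2006.

[16] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18, 1990.

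[17] Y. Wu, A. György, and Cs. Szepesvári. Online learning with Gaussian payoffs and side observations. In *NIPS*, 2015.
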